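# A shift-independent multigrid V-cycle for shift-splitting preconditioned singular Stokes systems with locally stable finite elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every application of the shift-splitting preconditioner requires a solve with an augmented Lagrangian matrix, which is nearly singular for the small shifts that cluster the spectrum. For the Stokes problem with no-slip conditions and mass-scaled shifts, we construct a V-cycle for this matrix whose contraction number is bounded away from one independently of the mesh size, the viscosity and both shifts. The result holds on arbitrary shape-regular meshes of simplices or boxes on a Lipschitz polygon or polyhedron. It covers conforming pairs with standard local bases that satisfy a local inf-sup condition and whose pressures include the affine functions. In particular, it covers Taylor–Hood elements of any fixed degree when every cell has an interior vertex. No mesh hierarchy or elliptic regularity is needed, and after set-up a cycle has linear cost. We also bound the eigenvalues of the preconditioned matrix when one cycle replaces the inner solve.

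**MSC:** 65F08; 65F10; 65N55

**Keywords:** singular saddle-point matrix; shift-splitting preconditioner; augmented Lagrangian; robust multigrid; Taylor–Hood element

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polygon or polyhedron. A conforming mixed discretization of the Stokes equations with viscosity $\nu>0$ and no-slip boundary conditions gives

$$\mathcal A\begin{bmatrix}x\\y\end{bmatrix}\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}.\tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is $\nu$ times the stiffness matrix of the vector Laplacian, and $B\in\mathbb R^{m\times n}$ represents the negative divergence. Constant pressures lie in the null space of $B^T$, so $\mathcal A$ is singular.

The shift-splitting preconditioner [1, 2] is

$$\mathcal P_{SS}=\begin{bmatrix}\alpha M+A&B^T\\-B&\beta W\end{bmatrix},\qquad \alpha\ge0,\ \beta>0.\tag{1.2}$$

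It is usually written with $M=I_n$ and $W=I_m$. We take for $M$ the velocity mass matrix and for $W$ the lumped pressure mass matrix, and we return to the usual choice in Remark 2.1. Eliminating the pressure reduces a solve with $\mathcal P_{SS}$ to a solve with

$$K=\alpha M+A+\beta^{-1}B^TW^{-1}B.\tag{1.3}$$

Shi, Shen and Yao [3] enclosed the nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ in regions that shrink to the point $1$ as the shifts tend to zero. They tested their bounds on the Taylor–Hood element $Q_2$–$Q_1$. Such bounds establish efficiency only if $K$ can be inverted cheaply for small shifts. In that regime the last term of (1.3) dominates, and its large null space defeats standard multigrid. The same matrix is the bottleneck of augmented Lagrangian preconditioners [4, 5].

Schöberl [6] obtained $\beta$-robust multigrid for piecewise constant pressures under a regularity assumption. His method combines a smoother that resolves $\operatorname{null}(B)$ locally with a transfer that respects this null space; see also [7]. Later analyses treat planar Scott–Vogelius elements, whose null spaces are nested [8, 9], and divergence-conforming discontinuous Galerkin methods [10]. Robust smoothers and transfers for further pairs are constructed in [5, 11, 12]. These Stokes and elasticity results use discontinuous pressures and a hierarchy of meshes. To our knowledge, no robust multigrid theorem for $K$ covers continuous pressures, and in particular none covers Taylor–Hood elements. Optimal block preconditioners for the unreduced indefinite system are known [13, 14]; the question here concerns $K$ itself.

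We answer this question for conforming pairs with standard local bases that satisfy a local inf-sup condition and whose pressures include the affine functions.

* One V-cycle, with one smoothing sweep in each direction, contracts the error at a rate independent of the mesh size, $\nu$, $\alpha$ and $\beta$ (Theorem 2.1). The mesh must be shape-regular, but it may be unstructured and strongly graded. The domain may be nonconvex and have holes.
* If one cycle replaces the inner solve, the nonzero eigenvalues stay in a fixed disc $|\lambda-1|\le\rho<1$ for all $\alpha\le\nu$ and $\beta\le1/\nu$ (Theorem 2.2).
* For $P_2$–$P_1$ and $Q_2$–$Q_1$, on meshes where every cell has an interior vertex, it suffices to relax the velocity nodes of each *closed* vertex star (Theorem 3.1). Relaxation on *open* stars, as used for discontinuous pressures, is not robust for $P_2$–$P_1$ on two-colourable triangulations (Theorem 3.2).

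The proof lifts a discrete velocity, by local corrections, to a field whose exact divergence is controlled by its discrete divergence. That field is expanded in Cartesian splines and their curls, and a local Fortin operator maps the pieces back. No explicit description of $\operatorname{null}(B)$ is needed.

Several ingredients come from earlier work. Auxiliary Cartesian grids are used by Xu [15]. Grasedyck, Wang and Xu [16] extended them to shape-regular meshes for scalar problems, with a logarithmic loss. Smoothing on potentials and the use of regular decompositions follow Hiptmair and Xu [17, 18]. The spline complex is that of [19], and Lemma 2.3 is an estimate of the type studied in [20]. Liftings related to Lemma 2.5 appear in [6, 12, 21], and the final step is the subspace correction argument of [22].

Section 2 contains the construction, its analysis and the eigenvalue bounds. Section 3 treats two examples, and Section 4 concludes.

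## 2 Uniform convergence of the V-cycle and eigenvalue bounds

We begin with notation. The $L^2(D)$ norm and the $H^l(D)$ seminorm are $\|\cdot\|_D$ and $|\cdot|_{l,D}$, with $D$ omitted when $D=\Omega$. Functions in $H_0^l$ are extended by zero. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

The mesh is conforming and shape-regular, and consists of $N$ simplices or $N$ axis-parallel boxes. An element $T$ has diameter $h_T$, and $T^*$ is the union of $T$ with a bounded number of surrounding layers. For every vertex $z$, including those on the boundary, the *star* $\omega_z$ is the interior of the union of the elements containing $z$. Its diameter is $h_z$, and $\chi_z$ is the (multi)linear hat function of $z$.

Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, the shape regularity, the polynomial degrees, and the constants and layer counts in the hypotheses. They never depend on $N$, $\nu$, $\alpha$ or $\beta$.

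A star is a facet-connected union of boundedly many convex elements. Facet bubbles and Bogovskiĭ's operator on the elements therefore give the following standard fact:

$$f\in L^2(\omega_z),\ \int f=0\quad\Longrightarrow\quad f=\operatorname{div}v,\quad v\in H_0^1(\omega_z)^d,\quad |v|_1\lesssim\|f\|.\tag{2.1}$$

We make two assumptions on the spaces $V_h\subset H_0^1(\Omega)^d$ and $Q_h\subset L^2(\Omega)$.

**(A1)** Both spaces consist of piecewise polynomials of bounded degree. The space $V_h$ contains $\chi_zc$ for interior vertices $z$ and $c\in\mathbb R^d$, and $Q_h$ contains the affine functions. They have bases $\{\phi_i\}$ and $\{q_a\}$ in which each function is supported in the closure of a star. On every element,
$$\Big\|\sum c_i\phi_i\Big\|_T^2\simeq|T|\sum c_i^2,$$
with sums over the functions that are nonzero on $T$, and the same holds for the $q_a$. Finally, $q_a\ge0$ and $\sum_aq_a=1$.

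**(A2)** (Local inf-sup condition.) For every vertex $z$ there is a subspace $U_z\subset V_h$, supported within a bounded number of layers of $z$, such that
$$\min_{c\in\mathbb R}\|q-c\|_{\omega_z}\lesssim\sup_{0\ne v\in U_z}\frac{(\operatorname{div}v,q)}{|v|_1}\qquad\text{for all }q\in Q_h.$$

The nodal basis of $P_1$ or $Q_1$, and the Bernstein basis in higher degree, are admissible pressure bases. We set
$$W=\operatorname{diag}\Big(\int q_a\Big),\qquad \gamma=1/\beta,\qquad C_hf=\sum_a\frac{(f,q_a)}{W_{aa}}\,q_a.$$
The seminorm $|v|_B^2=(C_h\operatorname{div}v,\operatorname{div}v)$ satisfies $|v|_B\le\|\operatorname{div}v\|\le|v|_1$ on $H_0^1(\Omega)^d$. On this space we define

$$\begin{aligned}\langle u,v\rangle_K&=\alpha(u,v)+\nu(\nabla u,\nabla v)+\gamma(C_h\operatorname{div}u,\operatorname{div}v),\\ \langle u,v\rangle_*&=\alpha(u,v)+\nu(\nabla u,\nabla v)+\gamma(\operatorname{div}u,\operatorname{div}v).\end{aligned}$$

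The norms satisfy $\|\cdot\|_K\le\|\cdot\|_*$, and the matrix of the first form on $V_h$ is $K$.

**Lemma 2.1** *Under* (A1), *condition* (A2) *holds if and only if there is a linear map $F:H_0^1(\Omega)^d\to V_h$ such that*

$$|v-Fv|_B=0,\qquad \|Fv\|_T\lesssim\|v\|_{T^*}+h_T\|\operatorname{div}v\|_{T^*}\quad\text{for all }v\text{ and }T.\tag{2.2}$$

*Proof* Assume (A2). The functional $q\mapsto(\operatorname{div}(\chi_zv),q)$ is bounded by $\|\operatorname{div}(\chi_zv)\|\min_c\|q-c\|_{\omega_z}$. By duality it equals $q\mapsto(\operatorname{div}F_zv,q)$ on $Q_h$ for some $F_zv\in U_z$ with $|F_zv|_1\lesssim\|\operatorname{div}(\chi_zv)\|$. The choice of least norm is linear in $v$. By Friedrichs' inequality, $F=\sum_zF_z$ satisfies (2.2).

Conversely, apply (2.1) to $q$ minus its mean on $\omega_z$, and use the image of the resulting field under $F$ as a test function. □

The converse argument works for any Fortin operator that is locally bounded in $H^1$. Thus (A2) holds for every pair with such an operator, for example the MINI element [23].

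Fix $F$ as in (2.2). For each vertex choose a *patch space* $V_z$, spanned by basis functions supported within a bounded number of layers of $z$, such that

$$F\big(H_0^1(\omega_z)^d\big)\subset V_z,\qquad \phi_i\in V_z\ \text{ whenever }\operatorname{supp}\phi_i\subset\overline\omega_z.\tag{2.3}$$

Such a choice is possible by (2.2).

Next we construct the coarse spaces. Let $b_p$ be the cardinal B-spline of degree $p$. For $H>0$, $J\subset\{1,\dots,d\}$ and $\kappa\in\mathbb Z^d$, put
$$b^J_{H,\kappa}(x)=\prod_{i\in J}b_3(x_i/H-\kappa_i)\prod_{i\notin J}b_2(x_i/H-\kappa_i).$$
Call this B-spline *interior* if its support lies in $\overline\Omega$. Let $X^J(H)$ be the span of the interior B-splines, and let
$$S(H)=X^{\{1\}}(H)\times\dots\times X^{\{d\}}(H).$$
These spaces consist of $C^1$ functions and increase when $H$ is halved. For $\psi=(\psi_{il})_{i<l}$ write
$$\operatorname{curl}\psi=\sum_{i<l}\operatorname{curl}_{il}\psi_{il},\qquad \operatorname{curl}_{il}f=(\partial_lf)\,\mathbf e_i-(\partial_if)\,\mathbf e_l.$$
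Since $b_3'(t)=b_2(t)-b_2(t-1)$, the operator $\operatorname{curl}_{il}$ maps $X^{\{i,l\}}(H)$ to divergence-free fields in $S(H)$.

**Lemma 2.2** *There is $H_0>0$, depending only on $\Omega$, such that every $u\in H_0^1(\Omega)^d$ can be written as $u=s_0+w+\operatorname{curl}\psi$, where $s_0\in S(H_0)$, $w\in H_0^1(\Omega)^d$, $\psi_{il}\in H_0^2(\Omega)$, and*
$$|w|_1\lesssim\|\operatorname{div}u\|,\qquad|\psi|_1\lesssim\|u\|,\qquad|\psi|_2\lesssim|u|_1.$$

*Proof* Let $Z$ be the space of divergence-free fields in $H_0^1(\Omega)^d$. We use three published facts about bounded Lipschitz domains.

(a) There are operators $\mathsf T_1,\mathsf T_2$, bounded from $L^2$ to $H_0^1$ and from $H_0^1$ to $H_0^2$, and operators $\mathsf L_1,\mathsf L_2$, bounded from $L^2$ to $H_0^1$, such that
$$u=\operatorname{curl}\mathsf T_1u+\mathsf T_2\operatorname{div}u+\mathsf L_1u,\qquad f=\operatorname{div}\mathsf T_2f+\mathsf L_2f.$$
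This is [24, Theorem 4.6] for forms of degrees $d-1$ and $d$.

(b) The space $\operatorname{curl}H_0^2$ is closed and of finite codimension in $Z$ [24, Theorem 4.9].

(c) Smooth divergence-free fields with compact support in $\Omega$ are dense in $Z$ [25, Chapter I, Theorem 1.6].

Let $\zeta$ be a field as in (c). Let $c_{i,\kappa}$ be the mean of $\zeta_i$ over the common face of the cubes $H(\kappa+[0,1]^d)$ and $H(\kappa+\mathbf e_i+[0,1]^d)$. The spline $\sum c_{i,\kappa}b^{\{i\}}_{H,\kappa}\mathbf e_i$ has divergence
$$H^{-1}\sum_\kappa\sum_i(c_{i,\kappa}-c_{i,\kappa-\mathbf e_i})\,b^{\emptyset}_{H,\kappa}=0,$$
and it lies in $S(H)$ for small $H$. It converges to $\zeta$ in $C^1$, because its derivatives are B-spline series whose coefficients are difference quotients of the $c_{i,\kappa}$.

Hence the increasing spaces $Z\cap S(2^{-j})$ have dense union in $Z$. By (b), there is $H_0$ with $Z=(Z\cap S(H_0))+\operatorname{curl}H_0^2$. The open mapping theorem makes this splitting bounded.

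By (a), $\operatorname{div}\mathsf L_1u=\mathsf L_2\operatorname{div}u$. A bounded right inverse of the divergence on $\Omega$ gives $w'\in H_0^1(\Omega)^d$ with
$$\operatorname{div}w'=\operatorname{div}\mathsf L_1u,\qquad|w'|_1\lesssim\min\{\|u\|,\|\operatorname{div}u\|\}.$$
Then $\mathsf L_1u-w'\in Z$ equals $s_0+\operatorname{curl}\psi'$ with $|\psi'|_2\lesssim\|u\|$. Take $w=\mathsf T_2\operatorname{div}u+w'$ and $\psi=\mathsf T_1u+\psi'$. □

From now on $H_j=2^{-j}H_0$ and $S_j=S(H_j)$.

**Lemma 2.3** *Let $P_j$ be the $L^2$ projection onto $X^J(H_j)$. For $l=1,2$ and $f\in H_0^l(\Omega)$,*
$$\sum_{j\ge0}H_j^{-2l}\|f-P_jf\|^2\lesssim|f|_l^2.$$

*Proof* Put $H=H_j$. Take a standard quasi-interpolant on $\mathbb R^d$ that reproduces all splines and whose coefficient of $b^J_{H,\kappa}$ is bounded by $CH^{-d/2}\|f\|_{\operatorname{supp}b^J_{H,\kappa}}$. Delete the terms that are not interior, and call the result $f_H$.

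For a grid cube $D$, let $D'$ be the concentric cube of side $9H$, and let $\pi_D$ be the best quadratic approximation of $f$ in $L^2(D')$. We claim that
$$\|f-f_H\|_D\lesssim\|f-\pi_D\|_{D'}.$$
If all B-splines that are nonzero on $D$ are interior, this follows from the reproduction of quadratics. Otherwise, since $\Omega$ is Lipschitz, $D'$ contains a ball of radius $\simeq H$ on which $f=0$. Equivalence of norms on polynomials then gives $\|\pi_D\|_{D'}\lesssim\|f-\pi_D\|_{D'}$. The claim follows from $\|f-f_H\|_D\lesssim\|f\|_{D'}$.

Now split $f$ at frequency $1/H$, apply the Bramble–Hilbert lemma to the low-frequency part, and sum over $D$. This gives
$$\|f-P_jf\|^2\lesssim\int\min\{1,|H_j\xi|^6\}\,|\hat f(\xi)|^2\,d\xi.$$
It remains to note that $\sum_jH_j^{-2l}\min\{1,|H_j\xi|^6\}\lesssim|\xi|^{2l}$. □

We now define the transfer to $V_h$. Let $I_hv=\sum_z\bar v_z\chi_z$, summed over interior vertices, where $\bar v_z$ is the mean of $v$ over the largest axis-parallel cube in $\overline\omega_z$ centred at $z$. This operator satisfies the usual Clément estimates on $H_0^1(\Omega)^d$:

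$$\|I_hv\|_T\lesssim\|v\|_{T^*},\qquad\|v-I_hv\|_T+h_T|I_hv|_{1,T}\lesssim h_T|v|_{1,T^*}.\tag{2.4}$$

Put
$$\Pi=I_h+F(1-I_h).$$
Then $|v-\Pi v|_B=0$ and $|\Pi v|_1\lesssim|v|_1$. For $g\in S_j$, the error $g-I_hg$ is $O(h_z^2\|\nabla^2g\|_\infty)$ at interior vertices, by symmetry of the cubes, and it vanishes at boundary vertices. Since $g-\Pi g=(1-F)(g-I_hg)$, (2.2) and inverse estimates give

$$\|g-\Pi g\|_{L^\infty(T)}+h_T\|\nabla(g-\Pi g)\|_{L^\infty(T)}\lesssim h_T^2\|\nabla^2g\|_\infty.\tag{2.5}$$

The *generators* of level $j\ge1$ are the fields $b^{\{i\}}_{H_j,\kappa}\mathbf e_i$ and $\operatorname{curl}_{il}b^{\{i,l\}}_{H_j,\kappa}$ formed from interior B-splines. A *block* of level $j\ge1$ is the line spanned by a generator. The only block of level $0$ is $S_0$.

A generator, and its block, is called *small* if its support lies in the closure of a star. All other blocks, including $S_0$, are *active*. We have

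$$h_T\lesssim H_j\quad\text{if }T\text{ meets the support of an active block of level }j.\tag{2.6}$$

This is clear for $j=0$. For $j\ge1$, at a common point some vertex $z$ of $T$ has $\chi_z\ge2^{-d}$, and $|\nabla\chi_z|\lesssim h_T^{-1}$. If $H_j/h_T$ were sufficiently small, $\chi_z$ would be positive on the whole support, which is a box, and the block would be small.

By (2.6), the number $n_j$ of active blocks of level $j$ satisfies

$$\sum_jn_j\lesssim\sum_T\ \sum_{j:\,H_j\gtrsim h_T}(h_T/H_j)^d\lesssim N.\tag{2.7}$$

**The V-cycle.** List the patch spaces, followed by the active blocks in order of decreasing level, as $Y_1,\dots,Y_p$. Give each of them a map $R_i:Y_i\to V_h$ and an inner product $(\cdot,\cdot)_{(i)}$ as follows.

* For a patch space, $R_i$ is the inclusion and $\|y\|_{(i)}=\|y\|_K$.
* For a block, $R_i=\Pi$ and $\|y\|_{(i)}^2=\|\Pi y\|_K^2+\|y\|_*^2$.

Step $i$ replaces the current error $e$ by $e-R_ix_i$, where $x_i\in Y_i$ solves

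$$(x_i,y)_{(i)}=\langle e,R_iy\rangle_K\qquad\text{for all }y\in Y_i.\tag{2.8}$$

The right-hand side is computed from the residual. A cycle performs the steps $1,\dots,p$ and then $p,\dots,1$. It thus consists of block Gauss–Seidel on the mesh, damped point Gauss–Seidel on the spline levels, and a solve of bounded size on level $0$.

For the analysis, let $j_0$ be the largest $j\ge1$ with $\alpha H_j^2>\nu+\gamma$, and let $j_0=0$ if there is none. The algorithm does not use $j_0$. By definition,

$$\alpha H_j^2\le4(\nu+\gamma)\qquad\text{for }j\ge j_0.\tag{2.9}$$

Let $Y_1,\dots,Y_{p'}$ be the patch spaces and the active blocks of levels at least $j_0$. We first show that these spaces are almost orthogonal.

**Lemma 2.4** *On active blocks of levels at least $j_0$ we have $\|\cdot\|_{(i)}\simeq\|\cdot\|_*$. For all $x_i,y_i\in Y_i$,*

$$\sum_{i,l\le p'}|\langle R_ix_i,R_ly_l\rangle_K|\lesssim\Big(\sum_{i\le p'}\|x_i\|_{(i)}^2\Big)^{1/2}\Big(\sum_{l\le p'}\|y_l\|_{(l)}^2\Big)^{1/2}.\tag{2.10}$$

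*For fields $g_\iota$ in distinct blocks of levels at least $j_0$, whether active or small,*

$$\Big\|\sum_\iota g_\iota\Big\|_*^2\lesssim\sum_\iota\|g_\iota\|_*^2.\tag{2.11}$$

*Proof* Let $g$ lie in a block of level $j\ge j_0$, with $\|g\|_*=1$, and write $H=H_j$. Let $v\in H_0^1(\Omega)^d$ have support of diameter at most $r$, where $r\lesssim H$. We claim that

$$|\langle g,v\rangle_*|\lesssim(r/H)^{1+d/2}\|v\|_*,\qquad|\langle\Pi g,v\rangle_K|\lesssim(r/H)^{1+d/2}\|v\|_K,\tag{2.12}$$

where the second estimate is asserted for $v\in V_h$.

Put $a=\|g\|_\infty$ and $a'=\|\operatorname{div}g\|_\infty$. Inverse estimates for splines and Friedrichs' inequality give
$$|\nabla^lg|\lesssim aH^{-l}\ \ (l\le2),\qquad|\nabla\operatorname{div}g|\lesssim a'/H,\qquad(\sqrt\alpha+\sqrt\nu/H)\,a+\sqrt\gamma\,a'\lesssim H^{-d/2}.$$

For the first estimate set $\tilde g=g$ and $f=\operatorname{div}g$. For the second set $\tilde g=\Pi g$ and $f=C_h\operatorname{div}\Pi g=C_h\operatorname{div}g$; here the elements in $\operatorname{supp}v$ have diameter at most $r$. Fix $x_0\in\operatorname{supp}v$. Using (2.5) in the second case, we have on $\operatorname{supp}v$
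$$|\tilde g-g(x_0)|\lesssim\frac{ar}H,\qquad|\nabla\tilde g-\nabla g(x_0)|\lesssim\frac{ar}{H^2},\qquad|f-\operatorname{div}g(x_0)|\lesssim\frac{a'r}H.$$

Now $\int\nabla v=0$, and $(c,v)=-(c\cdot(x-x_0),\operatorname{div}v)$ for constant $c$. The form to be estimated therefore equals

$$\alpha(\tilde g-g(x_0),v)+\nu(\nabla\tilde g-\nabla g(x_0),\nabla v)+(q,\operatorname{div}v),\tag{2.13}$$

where
$$q=\gamma\big(f-\operatorname{div}g(x_0)\big)-\alpha\,g(x_0)\cdot(x-x_0).$$
The first two terms of (2.13) obey (2.12) by the Cauchy–Schwarz inequality. By (2.9), on $\operatorname{supp}v$,
$$|q|\lesssim(r/H)(\gamma a'+\alpha Ha)\lesssim(r/H)H^{-d/2}\sqrt{\nu+\gamma}.$$
Since $\sqrt{\nu+\gamma}\,\|\operatorname{div}v\|\le\|v\|_*$, the first estimate follows.

In the second case $q\in Q_h$. Expanding $q$ in the pressure basis and using (A1) gives
$$|(q,\operatorname{div}v)|\lesssim r^{d/2}\|q\|_{L^\infty(\operatorname{supp}v)}|v|_B.$$
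Since $\sqrt{\nu+\gamma}\,|v|_B\le\|v\|_K$, the second estimate follows too.

If the block is active, (2.6) shows that the support of $\Pi g$ has diameter $\lesssim H$. Taking $v=\Pi g$ in (2.12) gives $\|\Pi g\|_K\lesssim\|g\|_*$, which is the norm equivalence.

Assign the size $r_i=h_z$ to $V_z$ and the size $r_i=H_j$ to a block of level $j$. Two spaces interact only if their distance is $\lesssim\max\{r_i,r_l\}$. If the larger of two interacting spaces is a patch space, their sizes are comparable, by shape regularity and (2.6). So (2.12), or the Cauchy–Schwarz inequality for comparable sizes, gives
$$|\langle R_ix_i,R_ly_l\rangle_K|\lesssim\Big(\frac{\min\{r_i,r_l\}}{\max\{r_i,r_l\}}\Big)^{1+d/2}\|x_i\|_{(i)}\|y_l\|_{(l)}.$$

For $k\ge0$, a space of size $r$ interacts with $O(2^{kd})$ spaces of size $\simeq2^{-k}r$ and with $O(1)$ spaces of size $\simeq2^kr$. In the Schur test with weights $r_i^{d/2}$, each of these groups contributes $O(2^{-k})$. This proves (2.10). The same test, with the first estimate in (2.12), proves (2.11). □

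The next lemma passes from the discrete divergence to the exact one. It does not use (A2).

**Lemma 2.5** *For every $u_h\in V_h$ there are $v_z\in H_0^1(\omega_z)^d$ with $|v_z|_B=0$ such that $u=u_h-\sum_zv_z$ satisfies*
$$\|u\|_*^2+\sum_z(\alpha h_z^2+\nu)|v_z|_1^2\lesssim\|u_h\|_K^2.$$

*Proof* On each $T$, let $\theta_{T,a}$ be the $L^2(T)$ dual basis of those $q_a$ that are nonzero on $T$, extended by zero. Then $(\theta_{T,a},q_b)=\delta_{ab}$ and $\|\theta_{T,a}\|^2\lesssim|T|^{-1}$.

Put $f=\operatorname{div}u_h$, $m_{T,a}=\int_Tfq_a$ and $m_a=\sum_Tm_{T,a}$. Choose an element $T_a\subset\operatorname{supp}q_a$ for each $a$. Then
$$f=\sum_am_a\theta_{T_a,a}+\sum_T\Big(f1_T-\sum_am_{T,a}\theta_{T,a}\Big)+\sum_a\Big(\sum_Tm_{T,a}\theta_{T,a}-m_a\theta_{T_a,a}\Big).$$
Each bracket is orthogonal to $Q_h$, so in particular it has mean zero. Each is also supported in the closure of a star. Group the brackets by stars and apply (2.1). This gives fields $v_z$ with $|v_z|_B=0$ and $|v_z|_1\lesssim|u_h|_{1,\omega_z}$, and
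$$\|\operatorname{div}u\|^2=\Big\|\sum_am_a\theta_{T_a,a}\Big\|^2\lesssim\sum_a\frac{m_a^2}{W_{aa}}=|u_h|_B^2.$$
The remaining bounds follow from $\|v_z\|\lesssim h_z|v_z|_1$, from $h_z|u_h|_{1,\omega_z}\lesssim\|u_h\|_{\omega_z}$, and from the bounded overlap of the stars. □

**Lemma 2.6** *Every $u_h\in V_h$ can be written as $u_h=\sum_{i\le p'}R_iy_i$ with $y_i\in Y_i$ and $\sum_i\|y_i\|_{(i)}^2\lesssim\|u_h\|_K^2$.*

*Proof* Normalize $\|u_h\|_K=1$. Take $u$ and $v_z$ from Lemma 2.5, and write $u=s_0+w+\operatorname{curl}\psi$ as in Lemma 2.2.

*Step 1: expansion in blocks.* Let $P_j$ act componentwise, projecting $w_i$ onto $X^{\{i\}}(H_j)$ and $\psi_{il}$ onto $X^{\{i,l\}}(H_j)$. For $j>j_0$, expand $(P_j-P_{j-1})w$ and $(P_j-P_{j-1})\psi$ in B-splines, and apply the curl to the second expansion. This produces multiples $g_\iota$ of generators.

The curl generators are divergence-free. The $L^2$ stability of B-splines, (2.9) and Lemma 2.3 therefore give

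$$\begin{aligned}\sum_\iota\|g_\iota\|_*^2&\lesssim\sum_{j>j_0}\Big[\frac{\nu+\gamma}{H_j^2}\|w-P_{j-1}w\|^2+\Big(\frac\alpha{H_j^2}+\frac\nu{H_j^4}\Big)\|\psi-P_{j-1}\psi\|^2\Big]\\&\lesssim(\nu+\gamma)|w|_1^2+\alpha|\psi|_1^2+\nu|\psi|_2^2\lesssim\|u\|_*^2\lesssim1.\end{aligned}$$

By (2.11), the series $\sum g_\iota$ converges unconditionally in $H_0^1(\Omega)^d$. The remainder
$$u-\sum_\iota g_\iota=s_0+P_{j_0}w+\operatorname{curl}P_{j_0}\psi$$
lies in $S_{j_0}$ and, again by (2.11), has bounded $*$-norm.

If $j_0=0$, the remainder belongs to a block. If $j_0\ge1$, expand it in the B-spline basis of $S_{j_0}$. Since $\alpha H_{j_0}^2>\nu+\gamma$, each term $g$ satisfies $\|g\|_*^2\lesssim\alpha\|g\|^2$, so this expansion is stable. In both cases, after adding these terms to the family,
$$u=\sum_\iota g_\iota,\qquad\sum_\iota\|g_\iota\|_*^2\lesssim1,$$
with the $g_\iota$ in distinct blocks of levels at least $j_0$.

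*Step 2: the active terms.* Let $s$ be the sum of the active terms. We take these terms as the components $y_i$ in the active blocks. By Lemma 2.4 they obey the required bound. It remains to split $u_h-\Pi s$ among the patch spaces.

Assign every small term to a star whose closure contains its support. Let $w_z\in H_0^1(\omega_z)^d$ be the sum of the terms assigned to $\omega_z$. By (2.11), $\sum_z\|w_z\|_*^2\lesssim1$. With $e_z=v_z+w_z$ we obtain

$$u_h-s=\sum_ze_z,\qquad\sum_z\Big[(\alpha+\nu h_z^{-2})\|e_z\|^2+\gamma|e_z|_B^2\Big]\lesssim1.\tag{2.14}$$

The definition of $\Pi$ gives

$$u_h-\Pi s=(1-F)t+\sum_zFe_z,\qquad t=u_h-I_hs.\tag{2.15}$$

*Step 3: the patch terms.* For $y\in V_z$, an inverse estimate gives

$$\|y\|_K^2\lesssim(\alpha+\nu h_z^{-2})\|y\|^2+\gamma|y|_B^2.\tag{2.16}$$

Since $t=(u_h-I_hu_h)+I_h\sum_ze_z$, it follows from (2.4), an inverse estimate and (2.14) that
$$\sum_T(\alpha+\nu h_T^{-2})\|t\|_T^2\lesssim1.$$
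Write $t=\sum c_i\phi_i$. By (2.2) and (2.3), each $(1-F)\phi_i$ lies in a patch space, has zero $B$-seminorm, and has $L^2$ norm $\lesssim\|\phi_i\|$. Thus (A1) and (2.16) give $\sum_i\|c_i(1-F)\phi_i\|_K^2\lesssim1$.

Next let $\mathcal Z$ be the set of vertices with $\alpha h_z^2\le\nu+\gamma$. For $z\in\mathcal Z$,
$$(\alpha h_z^2+\nu)\|\operatorname{div}e_z\|^2\lesssim(\alpha h_z^2+\nu)|v_z|_1^2+\|w_z\|_*^2.$$
Moreover $Fe_z\in V_z$ and $|Fe_z|_B=|e_z|_B$. Hence (2.2), (2.14) and (2.16) give $\sum_{z\in\mathcal Z}\|Fe_z\|_K^2\lesssim1$.

Finally put $y=\sum_{z\notin\mathcal Z}Fe_z$. By (2.15), $y$ is $u_h$ minus the sum of the contributions already treated, so $\|y\|_K\lesssim1$ by (2.10). The field $y$ is a combination $\sum c_i'\phi_i$ of basis functions from patch spaces with $\alpha h_z^2>\nu+\gamma$. These satisfy $\|\phi_i\|_K^2\lesssim\alpha\|\phi_i\|^2$, and so
$$\sum_i\|c_i'\phi_i\|_K^2\lesssim\alpha\|y\|^2\lesssim1.$$
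Each patch space has received boundedly many pieces. Adding them within each patch space completes the splitting. □

We can now prove the main result.

**Theorem 2.1** *Assume* (A1) *and* (A2), *and let $F$ and the patch spaces satisfy* (2.2) *and* (2.3). *There is $\delta\in(0,1)$, depending only on $\Omega$, the shape regularity, the polynomial degrees and the constants in these hypotheses, with the following property. For all $\nu>0$, $\alpha\ge0$ and $\beta>0$, one V-cycle multiplies the $K$-norm of the error by at most $\delta$. Its error matrix is $I-\hat K^{-1}K$, where $\hat K$ is symmetric and*

$$K\preceq\hat K\preceq(1-\delta)^{-1}K.\tag{2.17}$$

*Once the transfer and Galerkin matrices have been assembled, a cycle requires $O(N)$ operations and storage.*

*Proof* Let $e^i$ be the error after step $i$, so that $e^i=e^{i-1}-R_ix_i$. By (2.8) and $\|R_ix_i\|_K\le\|x_i\|_{(i)}$,

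$$\|e^{i-1}\|_K^2-\|e^i\|_K^2=2\|x_i\|_{(i)}^2-\|R_ix_i\|_K^2\ge\|x_i\|_{(i)}^2.\tag{2.18}$$

Split $e^0=\sum_{l\le p'}R_ly_l$ by Lemma 2.6. Since $e^0=e^{l-1}+\sum_{i<l}R_ix_i$, (2.8) and (2.10) give
$$\|e^0\|_K^2=\sum_{l\le p'}(x_l,y_l)_{(l)}+\sum_{i<l\le p'}\langle R_ix_i,R_ly_l\rangle_K\le C\Big(\sum_{i\le p'}\|x_i\|_{(i)}^2\Big)^{1/2}\|e^0\|_K,$$
where we may take $C>1$. Summing (2.18) over $i\le p$ yields $\|e^p\|_K^2\le\delta\|e^0\|_K^2$ with $\delta=1-C^{-2}$.

Let $E$ be the map $e^0\mapsto e^p$. Every step is self-adjoint in the $K$ inner product, so the error operator of the cycle is $E^*E$, with the adjoint taken in that inner product. Its spectrum lies in $[0,\delta]$, which proves the contraction estimate and (2.17).

For the cost, count the B-spline basis of $S_0$ among the active generators. Call a small generator *terminal* if it occurs in the two-scale relation of an active one. By (2.6), a terminal generator is comparable in size to the elements it meets. Its image under $\Pi$ therefore has boundedly many nonzero coefficients. By (2.7), there are $O(N)$ terminal generators.

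Let $\mathcal G_j$ consist of the active generators of level $j$ and the terminal generators of levels at most $j$. For large $j$ it contains only terminal generators. Each member of $\mathcal G_{j-1}$ either belongs to $\mathcal G_j$ or is a combination of boundedly many members of $\mathcal G_j$. By (2.6), interacting members of $\Pi\mathcal G_j$ have comparable sizes, so their Galerkin matrix has boundedly many nonzero entries per row.

Represent residuals and corrections with respect to $\mathcal G_j$. Store only the Galerkin rows, residual entries and smoothing corrections of the active generators on each level. A sweep on level $j$ and a transfer between levels $j$ and $j-1$ then touch $O(n_j+n_{j-1})$ entries. By (2.7) the total is $O(N)$. The patch sweeps and the transfers between $V_h$ and the terminal generators also cost $O(N)$. □

We now return to (1.1). Put $G=\beta^{-1}B^TW^{-1}B$. Replacing the inner solve by one V-cycle gives the preconditioner
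$$\tilde{\mathcal P}_{SS}=\begin{bmatrix}\hat K-G&B^T\\-B&\beta W\end{bmatrix}.$$
The next theorem is proved by an argument of the type used for block triangular preconditioners [26, 27]. With $\delta=0$, its bound for nonreal eigenvalues takes the form found in [3].

**Theorem 2.2** *Under the assumptions of Theorem 2.1, let $\eta$ be the smallest eigenvalue of $M^{-1}A$, let $\sigma$ be the smallest nonzero eigenvalue of $W^{-1}BA^{-1}B^T$, and put*
$$\tau=\frac{\alpha+\delta\eta}{\alpha+\eta}.$$
*Every nonreal eigenvalue $\lambda$ of $\tilde{\mathcal P}_{SS}^{-1}\mathcal A$ satisfies*
$$\Big|\lambda-\frac12\Big|<\frac12,\qquad|\lambda-1|\le\sqrt\tau,$$
*and every nonzero real eigenvalue satisfies*
$$\min\Big\{1-\tau,\frac\sigma{\beta+\sigma}\Big\}\le\lambda\le1.$$
*In particular, for $\alpha\le\nu$ and $\beta\le1/\nu$, all nonzero eigenvalues lie in a disc $|\lambda-1|\le\rho<1$, with $\rho$ independent of $N$, $\nu$, $\alpha$ and $\beta$.*

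*Proof* We have $\tilde{\mathcal P}_{SS}=\mathcal A+\operatorname{diag}(D,\beta W)$ with $D=\hat K-A-G$. Put $c=\tau/(1-\tau)$. From (2.17) and $M\preceq A/\eta$ we get
$$0\preceq D\preceq c(A+G).$$
Let $\lambda\notin\{0,1\}$ be an eigenvalue with eigenvector $(x,y)$, and put $\mu=\lambda/(1-\lambda)$. Then

$$(A-\mu D)x=-B^Ty,\qquad Bx=-\mu\beta Wy.\tag{2.19}$$

Thus $x\ne0$, and eliminating $y$ gives
$$\mu^2x^*Dx-\mu x^*Ax+x^*Gx=0.$$

If $\mu$ is not real, then $x^*Dx>0$ and $\operatorname{Re}\mu>0$. Moreover,
$$|1+\mu|^2=1+\frac{x^*(A+G)x}{x^*Dx}\ge\frac1\tau.$$
Since $\lambda=\mu/(1+\mu)$, both disc bounds follow.

If $\mu$ is real, then $\mu>0$ and we may take $x$ and $y$ real. When $\mu c\ge1$ we have $\lambda\ge1-\tau$. Suppose that $\mu c<1$, and put $A_\mu=A+\mu(cG-D)$. Then
$$(1-\mu c)A\preceq A_\mu\preceq A+\mu cG,$$
and (2.19) gives $A_\mu x=-(1+\mu^2c)B^Ty$. In particular $y\ne0$. Also $Wy\in\operatorname{range}(B)$. The Sherman–Morrison–Woodbury formula therefore gives
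$$\mu\beta\,y^TWy=(1+\mu^2c)\,y^TBA_\mu^{-1}B^Ty\ge\frac{(1+\mu^2c)\sigma}{1+\mu c\sigma/\beta}\,y^TWy.$$
This simplifies to $\mu\ge\sigma/\beta$, which proves the bound for real eigenvalues.

Finally, $\eta\gtrsim\nu$ by Friedrichs' inequality. Since $\Pi$ is an $H^1$-bounded Fortin operator and $W$ is spectrally equivalent to the pressure mass matrix, $\sigma\gtrsim1/\nu$. The last assertion follows. □

**Remark 2.1** Three consequences and variants are worth recording.

(1) On a quasi-uniform mesh of size $h$, both $M$ and $W$ are spectrally equivalent to $h^dI$. The cycle built with the shifts $\alpha h^{-d}$ and $\beta h^{-d}$ is then a uniform preconditioner for $\alpha I_n+A+\beta^{-1}B^TB$. Conjugate gradients thus solve the inner system of [1–3] to relative energy error $\varepsilon$ in $O(N\log(2/\varepsilon))$ operations, for all shifts.

(2) By Korn's inequality, the cycle remains a uniform preconditioner when $A$ is formed with the symmetric gradient. This covers nearly incompressible elasticity with constant coefficients and a clamped boundary.

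(3) Affine pressures were used only for the last term of $q$ in (2.13). If $\alpha\lesssim\nu$, its contribution is at most $C\alpha a r^{1+d/2}|v|_1$, which suffices for (2.12). In that range the results also hold for piecewise constant pressures.

## 3 Examples

The first example verifies the hypotheses for Taylor–Hood elements. The second shows why the choice of patches matters.

**Example 3.1** Consider the pairs $P_k$–$P_{k-1}$ on simplices and $Q_k$–$Q_{k-1}$ on boxes, with $k\ge2$ fixed and continuous pressures. With nodal velocity bases and Bernstein pressure bases they satisfy (A1). The tangential edge bubbles used below go back to Bercovier and Pironneau [28], and they are used to construct Fortin operators in [14, 29].

**Theorem 3.1** *If every element has an interior vertex, then these pairs satisfy* (A2), *so Theorems 2.1 and 2.2 apply. For $k=2$, the map $F$ can be chosen so that* (2.3) *holds with $V_z$ spanned by the nodal basis functions whose nodes lie in $\overline\omega_z$.*

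*Proof* It suffices to find, for each $T$, a space $U_T\subset V_h$ supported in $T^*$ such that

$$\|\nabla q\|_T\lesssim\sup_{0\ne v\in U_T}\frac{(v,\nabla q)}{\|v\|}\qquad\text{for all }q\in Q_h.\tag{3.1}$$

Indeed, let $F_Tv$ be the element of $U_T$ of least $L^2$ norm with $(F_Tv,\nabla q)=\int_Tv\cdot\nabla q$ for all $q\in Q_h$. By duality it exists and satisfies $\|F_Tv\|\lesssim\|v\|_T$. Then $F=\sum_TF_T$ satisfies (2.2). The assertion for $k=2$ follows if $U_T$ uses only nodes of the closed element $T$.

Let $z$ be an interior vertex of $T$, and let $e=[z,y]$ run over the $d$ edges of $T$ at $z$, with unit tangents $t_e$. On simplices put $\varphi_e=\chi_z\chi_y$. On boxes put
$$\varphi_e(x)=\chi_z(x)\,\frac{(x-z)\cdot(y-z)}{|y-z|^2}$$
on the elements containing $e$, and $\varphi_e=0$ elsewhere.

The derivative $t_e\cdot\nabla q$ is continuous across facets containing $e$, and $\varphi_e$ vanishes on all other facets. A degree count then shows that $v=\sum_e\varphi_e(t_e\cdot\nabla q)t_e$ lies in $V_h$. Furthermore,
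$$(v,\nabla q)=\sum_e\int\varphi_e(t_e\cdot\nabla q)^2\gtrsim\|v\|^2+\|\nabla q\|_T^2,$$
which proves (3.1). For $P_2$–$P_1$, this $v$ is a combination of the nodal functions at the midpoints of the edges $e$, as required.

For $Q_2$–$Q_1$, fix a direction $i$. Consider the $2^{d-1}$ nodes of $T$ whose $i$th coordinate is that of the centre of $T$, and each of whose other coordinates is that of the centre or of $z$. None of them lies on $\partial\Omega$. If $\phi$ is the scalar nodal function of such a node $x$, the tensor Simpson rule is exact for $\phi\,\partial_iq$ and gives
$$(\phi\,\mathbf e_i,\nabla q)=\partial_iq(x)\int\phi,\qquad\int\phi\simeq|T|.$$
These $2^{d-1}$ values determine $\partial_iq$ on $T$. Hence (3.1) holds with nodes of $T$ only. □

For $k=2$, the blocks of the smoother are the velocity sets familiar from Vanka relaxation [30]. The theorem includes the $Q_2$–$Q_1$ matrices of Example 3.2 in [3].

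**Example 3.2** For discontinuous pressures one commonly relaxes the smaller spaces $V_z^\circ=V_h\cap H_0^1(\omega_z)^d$; see [5, 6]. Take the pair $P_2$–$P_1$ in two dimensions. Suppose that the triangles can be coloured black and white so that triangles sharing an edge have different colours, and that some triangle has no boundary edge. The usual three-directional mesh of a square has both properties once it is fine enough.

**Theorem 3.2** *On such a mesh,*
$$\operatorname{null}(B)\ne\sum_z\big(\operatorname{null}(B)\cap V_z^\circ\big).$$
*The error operator of a block Gauss–Seidel sweep over the spaces $V_z^\circ$ has $K$-norm at least $1-C\sqrt\beta$, where $C$ depends on the mesh, $\alpha$ and $\nu$, but not on $\beta$.*

*Proof* Orient black triangles counterclockwise and white triangles clockwise. This gives every edge a single direction. Put
$$p_z=\sum_{x\to z}\chi_x-\sum_{z\to y}\chi_y\in Q_h.$$
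On a triangle $T$ with $z\to y\to x\to z$ we have $p_z-p_y=3\chi_x-1$. For the two triangles at an interior edge $[z,y]$, the vectors $|T|\nabla\chi_x$ are opposite. Since $\int_T\chi_z\chi_y=|T|/12$, it follows that

$$\int\chi_z\chi_y\,\nabla(p_z-p_y)=0.\tag{3.2}$$

The fields $\chi_z\mathbf e_i$ for interior vertices and $\chi_z\chi_y\mathbf e_i$ for interior edges form a basis of $V_h$. Those containing the factor $\chi_z$ span $V_z^\circ$. By (3.2), there is therefore a single linear functional $\ell$ on $V_h$ with
$$\ell(v)=(v,\nabla p_z)\qquad\text{for all }z\text{ and all }v\in V_z^\circ.$$
It vanishes on every $\operatorname{null}(B)\cap V_z^\circ$.

For an interior edge $z\to y$, the field
$$\zeta_{zy}=\frac{\chi_z\chi_y}{\int\chi_z\chi_y}\,(y-z)$$
satisfies $(\zeta_{zy},\nabla q)=q(y)-q(z)$ for $q\in Q_h$. Hence $\ell(\zeta_{zy})=-1$. Let $v$ be the sum of these fields around a triangle with no boundary edge. Then $v\in\operatorname{null}(B)$ and $\ell(v)=-3$, which proves the first assertion.

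Any splitting $v=\sum_zv_z$ with $v_z\in V_z^\circ$ satisfies
$$3=\Big|\sum_z(\operatorname{div}v_z,p_z)\Big|\le C\sqrt\beta\,\Big(\sum_z\|v_z\|_K^2\Big)^{1/2}.$$
Let $E_\circ$ be the error operator of the sweep; we may assume $\|E_\circ\|_K<1$. Start the sweep from the error $(I-E_\circ)^{-1}v$. Its corrections form such a splitting of $v$, and by (2.18) the sum of their squared norms is at most $\|v\|_K^2/(1-\|E_\circ\|_K)^2$. Since $\|v\|_K$ does not depend on $\beta$, the second assertion follows. □

## 4 Conclusion

For Stokes discretizations satisfying (A1) and (A2), including Taylor–Hood elements on meshes where every cell has an interior vertex, the inner matrix of the shift-splitting preconditioner admits a V-cycle of linear cost whose rate is independent of the mesh size, the viscosity and both shifts. In exact arithmetic, the shifts can therefore be reduced without slowing the inner iteration. For $\alpha\le\nu$ and $\beta\le1/\nu$, one cycle per outer step already gives mesh-independent eigenvalue bounds.

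The constants depend on the domain and the polynomial degree, and we have not computed them or run numerical experiments. The operation count excludes the set-up, which requires exact integration of splines over elements. Convection and strongly varying viscosity are not covered.
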